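# Convex Pruning of Deep Neural Networks Is Nearly Optimal on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Net-Trim method of Aghasi, Abdi and Romberg prunes a trained network by solving one convex program per layer. Its sparsity guarantee requires an exactly sparse layer and well-conditioned subgaussian inputs. We show that a randomly weighted version of the program is nearly optimal with no assumption on the data. First, if the $n$ weights of a layer are perturbed by Cauchy noise of relative scale $1/\log n$, the program matches the sparsest reconstruction of that same layer up to factors $\mathcal O(\log n)$ in the error and in the expected number of weights. Without the perturbation, such an approximation is computationally hard. Second, for unperturbed weights the program is minimax optimal up to absolute constants. This holds for each data set, simultaneously over all $\ell_q$ balls with $q\le 1$ and all other classes defined by a concave sparsity measure. Third, for any input distribution and any depth, a number of samples proportional to these sparsity bounds makes the pruned network consistent with the original on new inputs.

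**Keywords:** Pruning Neural Networks, Sparse Approximation, Smoothed Analysis, Random Convex Programs, Sample Complexity

## 1 Introduction

A standard way to simplify a trained network is to treat its layers one at a time. One records the inputs $X$ of a layer with weights $W$ and looks for sparse weights with nearly the same response:

$$
\mathrm{OPT}(W,\epsilon)=\min\big\{\mathrm{nnz}(U):\ \|(U-W)^\top X\|\le\epsilon\big\}.\tag{1}
$$

This reconstruction problem underlies current post-training methods [12]. It is NP-hard [19]. Under a standard complexity hypothesis it stays hard with a polynomial slack in the error and a factor $2^{\log^{1-\delta}n}$ in the sparsity [10].

Net-Trim [1, 2] minimizes the $\ell_1$ norm of $U$ over a convex set adapted to the ReLU. Aghasi, Abdi and Romberg [1] prove that it recovers an $s$-sparse neuron from $\mathcal O(s\log(N/s))$ samples. Their theorem takes $\epsilon=0$ and needs subgaussian inputs whose covariance, on the event that the neuron fires, is well conditioned. They verify this for Gaussian inputs. For $\epsilon>0$ they bound the discrepancy, but not the number of surviving weights.

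This leaves open the case that motivates pruning, in which the trained weights are dense and the features are redundant, hence badly conditioned. Does convex pruning then return a sparse layer, and how far is it from the sparsest one?

For the plain $\ell_1$ norm the answer is negative: it may keep every weight when one would do. The answer changes if the objective is replaced by

$$
\sum_{i,j}\omega_{i,j}\,\frac{|u_{i,j}|}{|w_{i,j}|},\qquad \omega_{i,j}\ \text{independent and uniform on }(0,1).\tag{2}
$$

Let $s$ be the expected value of (1) for a slightly perturbed copy of $W$. We prove that, at a suitably larger tolerance, the resulting program keeps

$$
\mathcal O\big(s\log(en/s)\big)
$$

of the $n$ weights on average, whatever the matrix $X$. A number of samples of the same order suffices. The rate of [1] therefore has a counterpart for arbitrary data, dense weights and every layer.

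**Contributions and relations to previous work.** Theorem 1 is the comparison with (1) just described, in the spirit of smoothed analysis [24]. Only the weights are perturbed, and the data remain worst case. Theorem 2 removes the perturbation and the logarithm when the benchmark is the worst layer in a class containing $W$. Theorem 3 gives the sample complexity for a whole network.

Known bounds on the support of $\ell_1$ minimizers rely on conditions of restricted isometry type [11]. Guarantees without such conditions have come from other algorithms:

- Sampling gives Maurey's rate [20], and related bounds for networks [4, 5].
- Orthogonal greedy selection attains the entropy numbers of the convex hull of the features in Hilbert space [15]. The bound for other norms has additional Banach–Mazur factors [14].
- Iterated discrepancy rounding gives bounds in general norms, as a sum of vector balancing constants over scales [7, 21].
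- Derivative matching compresses networks with analytic activations and low-dimensional inputs [25].

None of these compares its output with the optimum for the layer at hand, and we know of no earlier result that does so for arbitrary data. Theorem 2 also shows that every existence bound for an $\ell_1$ ball, including those of [15, 20, 21], is attained up to constants by one and the same convex program.

Several ingredients come from elsewhere. Dividing by $|w_{i,j}|$ is the adaptive Lasso [26], and random penalty weights appear in stability selection [18]. Conditioning on the optimal basis of a program with random costs is due to Dyer, Frieze and McDiarmid [8]. Random objectives produce partial colorings in [9]. The proof of Theorem 1 uses contraction [13] for an offset Rademacher process [16]. Lemma 5 is a variant of the coordinate projection theorems of Rudelson and Vershynin [23]. The leave-one-out step in Theorem 3 is that of Calafiore and Campi [6].

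**Notation.** We write $\mathrm{nnz}$ for the number of nonzero entries, $\circ$ for the entrywise product, and $Y^+=\mathtt{ReLU}(Y)$. Absolute values and inequalities between arrays are entrywise. The space $\mathbb R^T$ consists of the vectors supported on $T$, and $K_T$ is the projection of a set $K$ onto it. The support function of $B$ is $h_B(z)=\sup_{\delta\in B}\langle z,\delta\rangle$. The symbol $\lesssim$ hides an absolute constant. The letter $\kappa$ is one fixed absolute constant, large enough for all the statements below.

**Outline.** Section 2 fixes the model and Section 3 describes the algorithm. The sparsity bounds are in Section 4 and the sample complexity is in Section 5. Section 6 discusses implementation and limitations. The proofs are collected in Section 7.

## 2 Feedforward Network Model

The trained network maps $x^{(0)}=x$ to

$$
x^{(\ell)}=\mathtt{ReLU}\big(W_\ell^\top x^{(\ell-1)}+b_\ell\big),\qquad \ell=1,\dots,L.
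$$

For a single layer we drop the index. Its weights are $W\in\mathbb R^{N\times M}$, and its inputs on $P$ samples form the columns of $X\in\mathbb R^{N\times P}$. Connections whose trained weight is zero are regarded as absent from the architecture, and $n$ is the number of remaining connections. Biases are not changed by pruning.

Errors are measured in an arbitrary *monotone* norm on $\mathbb R^{M\times P}$, meaning that $|Y|\le|Y'|$ implies $\|Y\|\le\|Y'\|$. Examples are the Frobenius norm, every entrywise $\ell_p$ norm, and the largest Euclidean norm of a column.

## 3 The Randomized Pruning Algorithm

### 3.1 Pruning a Single Layer

Let $\Omega$ be the set of positive entries of $W^\top X+b\mathbf 1^\top$. Define the discrepancy matrix

$$
\Delta(U)=\begin{cases}|(U-W)^\top X|&\text{on }\Omega,\\ (U^\top X+b\mathbf 1^\top)^+&\text{on }\Omega^c.\end{cases}
$$

Its entries are nonnegative convex functions of $U$, and

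$$
\big|(U^\top X+b\mathbf 1^\top)^+-(W^\top X+b\mathbf 1^\top)^+\big|\ \le\ \Delta(U)\ \le\ |(U-W)^\top X|.\tag{3}
$$

Given a tolerance $\epsilon>0$, we draw $\omega$ as in (2) and solve the convex program

$$
\hat W=\arg\min_U\ \sum_{i,j}\omega_{i,j}\frac{|u_{i,j}|}{|w_{i,j}|}\quad\text{subject to}\quad\|\Delta(U)\|\le\epsilon.\tag{4}
$$

By (3), the output of the pruned layer is always within $\epsilon$ of the original output.

Program (4) differs from Net-Trim in two ways. The objective is weighted, and the entries in $\Omega^c$ share the tolerance, whereas Net-Trim forces them to stay inactive. Each change removes a real obstruction.

**Proposition 1.**

(i) *For every $N$ and $0<\epsilon<1$, there are data and a neuron with $N$ inputs for which Net-Trim keeps all $N$ weights, while (4) keeps $\mathcal O(1)$ in expectation.*

(ii) *Consider a neuron with no bias and no zero weight, fed with i.i.d. samples from a distribution of full support. Almost surely, for all large $P$, every nonzero weight vector that keeps the inactive samples inactive has no zero entry.*

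### 3.2 Pruning the Network

We use a cascade, as in [1], in which each layer receives the outputs of the layers already pruned.

> **Algorithm 1.** Let $\hat X^{(0)}=[x_1,\dots,x_P]$. For $\ell=1,\dots,L$:
> 1. Draw a fresh $\omega$ and obtain $\hat W_\ell$ from (4), with weights $W_\ell$, bias $b_\ell$, inputs $\hat X^{(\ell-1)}$ and tolerance $\epsilon_\ell$.
> 2. Set $\hat X^{(\ell)}=(\hat W_\ell^\top\hat X^{(\ell-1)}+b_\ell\mathbf 1^\top)^+$.

The bounds of the next section assume nothing about $X$, so they apply at every step of the cascade.

## 4 Sparsity Bounds for Arbitrary Data

### 4.1 Comparison with the Sparsest Layer

For $0<\tau\le1$, define the perturbed weights

$$
\tilde w_{i,j}=w_{i,j}(1+\tau\xi_{i,j}),\qquad \xi_{i,j}\ \text{independent standard Cauchy}.
$$

The median relative change of a weight is $\tau$.

**Theorem 1 (smoothed optimality).** *Fix any $X$, $W$, $b$, any monotone norm, $\epsilon>0$ and $0<\tau\le1$. Let $s=\mathbb E\,\mathrm{OPT}(\tilde W,\epsilon)$. Then*

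$$
\mathbb E\,\mathrm{nnz}(\hat W)\ \lesssim\ 1+s\log(en/s)\tag{5}
$$

*in each of the following cases:*

(a) *$\hat W$ solves (4) for the original weights $W$ with tolerance $\kappa\epsilon/\tau$;*

(b) *$\hat W$ solves (4) for the perturbed weights $\tilde W$ with tolerance $\kappa(1/\tau+\log n)\,\epsilon$.*

In (b), the convex program and exhaustive search receive the same instance, and the search may use any support and any coefficients. With $\tau=1/\log n$, the program loses a factor $\mathcal O(\log n)$ in each of the two criteria. Part (a) concerns the trained layer itself. If (4) keeps many of its weights, then its random perturbations need many weights on average, under any method.

Redundant features explain the choice of the Cauchy law. Replacing a feature by $k$ identical copies, each with $1/k$ of the weight, does not change the pruning problem. It does not change the law of the Cauchy-perturbed response either. Centered noise with a finite mean would average out as $k$ grows and give back the worst-case problem.

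The proof counts the tight constraints in the dual of (4). Each of them creates a correlation between the dual solution and one binary digit of the corresponding cost $\omega_{i,j}$. The total correlation is bounded by a Gaussian process with multipliers of order $1/\omega_{i,j}$. These multipliers have Cauchy tails, which ties the process to $\tilde W$.

### 4.2 Minimax Optimality without Logarithms

Let $\Phi:\mathbb R_+^n\to\mathbb R$ be concave and nondecreasing in each coordinate. Examples are $\sum_i\alpha_it_i^q$ with $\alpha_i\ge0$ and $0<q\le1$, the log-sum penalty, and the sum of all but the $k$ largest entries.

For the given data $X$, let $s_\Phi(\epsilon)$ be the least integer $s$ with the following property. For every $V$ with $\Phi(|V|)\le\Phi(|W|)$ and every bias $b'$, there is a $U$ such that

$$
\mathrm{supp}\,U\subseteq\mathrm{supp}\,V,\qquad \mathrm{nnz}(U)\le s,\qquad \big\|(U^\top X+b'\mathbf 1^\top)^+-(V^\top X+b'\mathbf 1^\top)^+\big\|\le\epsilon.
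$$

This is the best guarantee that any method of deleting and refitting weights can give on the class, regardless of running time. The constraint here is the nonconvex ReLU constraint.

**Theorem 2 (minimax optimality).** *Fix any $X$, $W$, $b$, any monotone norm and $\epsilon>0$. Let $\hat W$ solve (4) with tolerance $\kappa\epsilon$. Then for every $\Phi$ as above and every integer $t\ge0$,*

$$
\mathbb P\big\{\mathrm{nnz}(\hat W)>\kappa\,s_\Phi(\epsilon)+t\big\}\le2^{-t}.
$$

The program does not depend on $\Phi$, so it is optimal for all these classes at once. In the minimax sense, convexifying both the objective and the ReLU constraint costs only constants.

For example, take the Frobenius norm and $R=\sum_{i,j}|w_{i,j}|\,\|X_{i,:}\|_2$. Maurey's lemma [20] gives $s_\Phi(\epsilon)\le\lceil R^2/\epsilon^2\rceil$ for this weighted $\ell_1$ norm. Hence (4) keeps $\mathcal O(1+R^2/\epsilon^2)$ weights on average, at any width. Whenever the geometry of the features allows a better rate, (4) attains that rate too.

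## 5 Distribution-Free Sample Complexity

We now run Algorithm 1 on i.i.d. samples from an arbitrary distribution, with the norm $\|Y\|=\max_p\|Y_{:,p}\|_2$.

For each layer fix $\tau$ and $\Phi$. Let $k_\ell$ be the smaller of the two bounds of Section 4 for the inputs $\hat X^{(\ell-1)}$:

$$
k_\ell=1+\min\big\{s_\ell\log(en_\ell/s_\ell),\ s_\Phi(\epsilon_\ell/\kappa)\big\},\qquad s_\ell=\mathbb E_\xi\,\mathrm{OPT}(\tilde W_\ell,\tau\epsilon_\ell/\kappa).
$$

Write $k(P)=\sum_\ell\mathbb E\,k_\ell$ for a run with $P$ samples. By Theorems 1 and 2, the pruned network has $\mathcal O(k(P))$ weights in expectation.

**Theorem 3.** *Let $x$ be a fresh sample, and let $x^{(\ell)}$ and $\hat x^{(\ell)}$ be its responses in the original and pruned networks. Except on an event of probability $\lesssim k(P+1)/(P+1)$, over $x$, the samples and $\omega$,*

$$
\|\hat x^{(\ell)}-x^{(\ell)}\|_2\le\sum_{j=1}^{\ell}\epsilon_j\prod_{i=j+1}^{\ell}\|W_i\|_{\mathrm{op}}\qquad\text{for all }\ell=1,\dots,L.\tag{6}
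$$

If $k(\cdot)\le k$, then $\mathcal O(k/\eta)$ samples give failure probability $\eta$. For a single neuron with smoothed optimum at most $s\ge1$, this is $\mathcal O(s\log(eN/s)/\eta)$. The conclusion is agreement on new inputs. Recovery of the coefficients, as in [1], is impossible when features are redundant.

The order $k/\eta$ cannot be improved in general. Take a neuron with $N\ge2k$ weights equal to one and no bias, and let $\eta\le1/8$. Hide a uniformly random set $T$ of $k$ coordinates. Let $x=e_i$ with probability $8\eta/k$ for each $i\in T$, and $x=0$ otherwise. Then $k$ weights always suffice.

With $P\le k/(16\eta)$ samples, each element of $T$ is unseen with probability at least $1/2$. Given the samples, an unseen element is uniform over at least $N/2$ coordinates. Any method that keeps at most $N/4$ weights therefore makes an error of size one with probability at least $2\eta$.

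## 6 Implementation and Remarks

For the Frobenius norm, the ADMM scheme of [1] needs two changes.

- The soft threshold for entry $(i,j)$ is multiplied by $\omega_{i,j}/|w_{i,j}|$.
- The projection of a pre-activation matrix $Y$ becomes $Y_0+\min\{1,\epsilon/\|Y-Y_0\|_F\}(Y-Y_0)$. Here $Y_0$ equals the original output on $\Omega$ and $\min(Y,0)$ on $\Omega^c$.

The cost of an iteration is unchanged.

### 6.1 Concluding Remarks

The upper bounds use only one property of the feasible set: it is closed and convex, and it contains a given symmetric convex set centered at $W$. They therefore apply to convolutional layers, to scalar gates on whole neurons, and to sparse approximation from any finite dictionary in a normed space.

The results have limitations. They concern exact minimizers, the constants are large, and we report no experiments. Optimality is proved for each layer, and not against methods that retrain the whole network. The benchmark of Theorem 1 is the pre-activation problem (1); the ReLU constraint is the benchmark only in the minimax sense of Theorem 2.

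## 7 Proofs

We identify weight matrices with vectors in $\mathbb R^n$ and set

$$
B=\{D:\|D^\top X\|\le\epsilon\}.
$$

This is a closed symmetric convex neighborhood of the origin. By (3), the feasible set $C$ of (4) with tolerance $\Lambda\epsilon$ contains $w+\Lambda B$. Dividing coordinate $i$ by $w_i$, and rescaling $B$ and $C$ accordingly, we may take $w=\mathbf 1$. The program becomes

$$
\min_{u\in C}\ \sum_i\omega_i|u_i|.
$$

It has a minimizer $\hat u$, since the objective is coercive.

Let $\varphi(z)=\inf_{u\in C}\langle z,u\rangle$, a concave upper semicontinuous function. If $|z|\le\omega$, then

$$
\varphi(z)\le\langle z,\hat u\rangle\le\sum_i\omega_i|\hat u_i|.
$$

Call such a $z$ a *certificate* if both inequalities are equalities. Equivalently, $z_i=\omega_i\,\mathrm{sign}(\hat u_i)$ on $\mathrm{supp}\,\hat u$, and $\langle z,u-\hat u\rangle\ge0$ for all $u\in C$.

The optimality condition at $\hat u$ provides a certificate. The certificates are therefore exactly the maximizers of $\varphi$ on the box $|z|\le\omega$, and they form a nonempty compact set. Let $z(\omega)$ be the lexicographically largest one; it is a Borel function of $\omega$ by the measurable maximum theorem. Define the *tight set*

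$$
S=S(\omega)=\{i:|z_i(\omega)|=\omega_i\}\ \supseteq\ \mathrm{supp}\,\hat u.
$$

We prove Theorems 1 and 2 with $|S|$ in place of $\mathrm{nnz}(\hat W)$. This stronger form is needed for Theorem 3.

**Lemma 1.**

(i) *The minimizer $\hat u$ is almost surely unique.*

(ii) *If $C\supseteq\mathbf 1+\Lambda B$, then $\Lambda h_B(z(\omega))\le\|z(\omega)\|_1$.*

(iii) *The vector $z(\omega)$ is determined by $S$ and $\omega_S$. If $\omega'_S=\omega_S$ and $\omega_i'>|z_i(\omega)|$ for all $i\notin S$, then $z(\omega')=z(\omega)$.*

(iv) *For each $i$ there is $\alpha_i\in[0,1]$, depending only on $(\omega_j)_{j\ne i}$, such that $|z_i(\omega)|=\min(\omega_i,\alpha_i)$.*

*Proof.* (i) The optimal value is concave in $\omega$, and $|\hat u|$ is a supergradient. At every point of differentiability, hence almost everywhere, all minimizers have the same absolute values. They also have the same signs, since otherwise a midpoint would cost less.

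(ii) We have $0\le\varphi(z)\le\langle z,\mathbf 1\rangle-\Lambda h_B(z)$.

(iii) Order points lexicographically by $(\varphi(z),z_1,\dots,z_n)$. We claim that $z=z(\omega)$ is the largest point of

$$
\{z':|z'_i|\le\omega_i\text{ for all }i\in S\}.
$$

If $z'$ were larger, then by concavity so would be $z+t(z'-z)$ for $0<t\le1$. For small $t$ this point lies in the full box, a contradiction. Both assertions follow from the claim.

(iv) Fix the other coordinates. If $i$ is tight for every $\omega_i\in(0,1)$, take $\alpha_i=1$. Otherwise $i$ is not tight at some value $\omega_i=t$, and we take $\alpha_i=|z_i|<t$ there. By (iii), $z$ is the same for all $\omega_i>\alpha_i$. If $i$ were not tight at some $t'\le\alpha_i$, then (iii) applied at $t'$ would give $\alpha_i<t'$, which is false. $\square$

### 7.1 Proof of Proposition 1

(i) Let $w=\mathbf 1/N$, with no bias, and let row $i$ of $X$ be $e_0+\delta e_i\in\mathbb R^{N+1}$, where $\delta=\epsilon/(2\kappa)$. All samples are active. In the Frobenius norm the constraint reads

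$$
\Big(\sum_iu_i-1\Big)^2+\delta^2\|u-w\|_2^2\le\epsilon^2.
$$

It excludes $u=0$. Suppose an $\ell_1$ minimizer were not constant. Its average over coordinate permutations would be strictly feasible, with no larger norm, and shrinking this average would lower the norm. So the minimizer is a nonzero constant vector.

On the other hand, if $\|v\|_1\le1$, moving the sum of the entries of $v$ to one coordinate of its support changes the response by at most $2\delta$. Thus $s_\Phi(\epsilon/\kappa)\le1$ for the $\ell_1$ norm, and Theorem 2 applies.

(ii) The samples are almost surely dense in $\mathbb R^N$. The closed cones

$$
\{u:\ u^\top x_p\le0\text{ for all }p\le P\text{ with }w^\top x_p\le0\}
$$

therefore decrease to the ray through $w$. The unit vectors having a zero entry form a compact set disjoint from that ray, so the cones eventually miss it. $\square$

### 7.2 Proof of Theorem 1

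Let $g$ be a standard Gaussian vector, independent of everything else. For $a\in\mathbb R_+^n$, define

$$
\Gamma_a(g)=\sup\big\{\langle g,a\circ z\rangle-6h_B(z):\ \|a\circ z\|_2\le1\big\}\ \ge0.
$$

We bound $\mathbb E|S|$ by the second moment of $\Gamma_a$ for a random $a$, and then bound that moment by the smoothed optimum.

#### 7.2.1 Relating the Tight Set to a Gaussian Process

Let $d_i$ be the power of two with $d_i\le\omega_i<2d_i$, and put

$$
\sigma_i=\begin{cases}+1&\omega_i\ge3d_i/2,\\-1&\text{otherwise,}\end{cases}\qquad\qquad r_i=\begin{cases}1/d_i&\omega_i<1/2,\\0&\text{otherwise.}\end{cases}
$$

The $\sigma_i$ are independent uniform signs, independent of $r$. Also $r_i\le2/\omega_i$.

**Lemma 2.** *Suppose the program is run for a weight vector $v$ without zero entries, with $C\supseteq v+\Lambda B$. Then*

$$
\mathbb E|S|\le2^{12}\,\mathbb E\,\Gamma_a(g)^2,\qquad\text{where }a=\frac{384}{\Lambda}\,r\circ|v|.
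$$

*Proof.* The statement is invariant under rescaling coordinates, because signs can be absorbed into $g$. So take $v=\mathbf 1$. Write $z=z(\omega)$ and $m=\mathbb E|S|$.

Condition on $(\omega_j)_{j\ne i}$ and let $\alpha=\alpha_i$ be given by Lemma 1(iv). Then

$$
\mathbb P\{i\in S\}=\alpha,\qquad \mathbb E|z_i|\le\alpha,\qquad \mathbb E(r_iz_i)^2\le4\int_0^1\min(1,\alpha^2/t^2)\,dt\le8\alpha.
$$

Summing over the powers of two $d\le1/4$, we also have

$$
\mathbb E\,\sigma_ir_i|z_i|=\sum_{d}\frac1d\int_d^{3d/2}\big[\min(t+d/2,\alpha)-\min(t,\alpha)\big]\,dt.
$$

Every term is nonnegative, and a term with $d\le\alpha/2$ equals $d/4$. If $\alpha>0$, the largest such $d$ is at least $\alpha/4$. The sum is therefore at least $\alpha/8$.

Sum these bounds over $i$ and use Lemma 1(ii). With

$$
\mathrm{pen}(z)=\frac{\|r\circ z\|_2^2}{256}+\frac{\Lambda h_B(z)}{32},
$$

we obtain

$$
\frac m{16}=\frac m8-\frac m{32}-\frac m{32}\ \le\ \mathbb E\sup_{z\in\mathbb R^n}\big[\langle\sigma,|r\circ z|\rangle-\mathrm{pen}(z)\big].\tag{7}
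$$

Now condition on $r$. We remove the absolute values one coordinate at a time. For any functions $F$ and $y$ of $z$, and a uniform sign $\sigma_0$,

$$
\begin{aligned}
2\,\mathbb E\sup_z\big[F+\sigma_0|y|\big]&=\sup_{z,z'}\big[F(z)+F(z')+|y(z)|-|y(z')|\big]\\
&\le\sup_{z,z'}\big[F(z)+F(z')+|y(z)-y(z')|\big]=2\,\mathbb E\sup_z\big[F+\sigma_0y\big].
\end{aligned}
$$

The right side of (7) is thus at most $\mathbb Ef(\sigma)$, where $f(x)=\sup_z[\langle x,r\circ z\rangle-\mathrm{pen}(z)]$.

The function $f$ is convex and even. Realizing $\sigma$ as $\mathrm{sign}(g)$, Jensen's inequality gives $\mathbb Ef(\sigma)\le\mathbb Ef(\sqrt{\pi/2}\,g)\le\mathbb Ef(2g)$. Substituting $(384/\Lambda)z$ for $z$, and using homogeneity,

$$
f(2g)=\sup_z\Big[2\big(\langle g,a\circ z\rangle-6h_B(z)\big)-\frac{\|a\circ z\|_2^2}{256}\Big]\le\sup_{t\ge0}\Big[2t\,\Gamma_a(g)-\frac{t^2}{256}\Big]=256\,\Gamma_a(g)^2.
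$$

Together with (7), this proves the lemma. $\square$

#### 7.2.2 Bounding the Process by a Sparse Approximation

A sparse approximation may use arbitrarily large coefficients. The next lemma shows that only their number matters.

**Lemma 3.** *If $\mathbb P\{a\circ g\in B+\mathbb R^J\}\ge\theta>0$, then*

$$
\mathbb E\,\Gamma_a(g)^2\lesssim1+|J|+\log(1/\theta).
$$

*Proof.* Let $H=\{x:a\circ x\in B+\mathbb R^J\}$, and let $\rho$ be the Euclidean distance from $g$ to $H$. Gaussian concentration, in the form $\mathbb P\{g\in H\}\cdot\mathbb Ee^{\rho^2/4}\le1$ [17], gives $\mathbb E\rho^2\le4\log(1/\theta)$.

If $z_J=0$, then $\langle x,a\circ z\rangle\le h_B(z)$ for all $x\in H$. Hence

$$
\langle g,a\circ z\rangle\le h_B(z)+\rho\,\|a\circ z\|_2\qquad\text{whenever }z_J=0.\tag{8}
$$

For each integer $l\ge1$, define

$$
Z^l=\{z:\|a\circ z\|_2\le1,\ h_B(z)\le l\},\qquad G_l=\sup_{z\in Z^l}\langle g,a\circ z\rangle.
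$$

The set $Z^l$ is compact, symmetric and convex. By the volumetric covering bound, there is a deterministic set $\mathcal N_l\subseteq Z^l$ of at most $5^{|J|}$ points such that the sets $z'_J+\frac12(Z^l)_J$, for $z'\in\mathcal N_l$, cover $(Z^l)_J$. Every $z\in Z^l$ can thus be written as

$$
z=z'+\tfrac12z''+z''',\qquad z'\in\mathcal N_l,\quad z''\in Z^l,\quad z'''\in\tfrac52Z^l,\quad z'''_J=0.
$$

Let $M_l=\max_{z'\in\mathcal N_l}\langle g,a\circ z'\rangle$. By (8), $G_l\le M_l+\frac12G_l+\frac52(l+\rho)$, that is, $G_l\le2M_l+5l+5\rho$.

Given $z$ in the definition of $\Gamma_a$, with $h_B(z)$ finite, apply this with $l=\lfloor h_B(z)\rfloor+1$. We get

$$
\Gamma_a(g)\le6+5\rho+\Theta,\qquad\Theta=\sup_{l\ge1}\,(2M_l-l)^+.
$$

Finally, for $t\ge0$,

$$
\mathbb P\{\Theta>t\}\le5^{|J|}\sum_{l\ge1}e^{-(t+l)^2/8}\le3\cdot5^{|J|}e^{-t^2/8}.
$$

Therefore $\mathbb E\Theta^2\lesssim1+|J|$. $\square$

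#### 7.2.3 Combining the Bounds

Normalize the original weights to $w=\mathbf 1$. We treat the two cases together.

- In case (a), put $v=\mathbf 1$, $I=\emptyset$ and $D=1$.
- In case (b), put $v=\mathbf 1+\tau\xi$, $I=\{i:|\xi_i|>n\}$ and $D=2+\tau\log n$.

In both cases $\mathbb E|I|\le1$ and $\mathbb E\big[|v_i|1_{i\notin I}\big]\le D$. For $\kappa\ge3072$, the tolerance in the theorem is $\Lambda\epsilon$ with $\Lambda\ge1536D/\tau$.

The variables $t_i=r_i|v_i|1_{i\notin I}$ are independent and satisfy $\mathbb P\{t_i>x\}\le\min(1/2,\,2D/x)$ for $x>0$. A standard normal variable $g'$ satisfies $\mathbb P\{|g'|<t\}\ge\min(1/2,\,t/2)$. So $t_i$ is stochastically dominated by $4D/|g'|$.

On an enlarged probability space there are therefore independent variables $A_i$, each distributed as $1/|g'|$, with $t_i\le4DA_i$. The vector $a$ of Lemma 2 then satisfies

$$
a_i\le\tau A_i\qquad\text{for all }i\notin I.\tag{9}
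$$

Condition on $(a,A,I)$, and let

$$
s(A)=\mathbb E_g\,\mathrm{OPT}(\mathbf 1+\tau A\circ g,\epsilon),\qquad k=\min(n,\lfloor2s(A)\rfloor).
$$

The products $A_ig_i$ are independent standard Cauchy variables, so $\mathbb Es(A)=s$. By Markov's inequality, the optimum is at most $k$ with conditional probability at least $1/2$. Some set $J$ of size $k$ therefore satisfies

$$
\mathbb P_g\big\{\mathbf 1+\tau A\circ g\in B+\mathbb R^{J\cup I}\big\}\ge\frac12\binom nk^{-1}.
$$

Anderson's inequality [3] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. The coordinates in $I$ do not affect the event above. On the other coordinates, by (9), the vector $\mathbf 1+\tau A\circ g$ is distributed as $a\circ g$ plus an independent shift. The same lower bound thus holds for $\mathbb P_g\{a\circ g\in B+\mathbb R^{J\cup I}\}$.

Let $\psi(t)=t\log(en/t)$, which is concave and increasing on $[0,n]$. Lemma 3 gives

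$$
\mathbb E_g\Gamma_a(g)^2\lesssim1+|I|+\psi(k)\le1+|I|+2\psi(s(A)).
$$

Apply Lemma 2 conditionally on $v$, take expectations and use Jensen's inequality. The result is $\mathbb E|S|\lesssim1+\psi(s)$, which is (5). $\square$

### 7.3 Proof of Theorem 2

Again $w=\mathbf 1$. Put $c_0=1/432$ and $\Lambda=4/c_0$. For $\kappa\ge\Lambda$ the feasible set contains $\mathbf 1+\Lambda B$. Define the compact symmetric convex set

$$
K=\{z:\|z\|_1\le1,\ \Lambda h_B(z)\le1\}.
$$

The volume $\mathrm{vol}(K_T)$ is taken in $\mathbb R^T$, with value one for $T=\emptyset$. We say that $K$ *shatters $T$ at levels $(h_i)$* if, for every sign vector $\sigma$, some $z\in K$ has $\sigma_iz_i\ge h_i$ for all $i\in T$.

We show that a large tight set requires large projections of $K$. These yield a large shattered set, which in turn supports a layer that no method can prune.

#### 7.3.1 Bounding the Law of the Tight Set

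**Lemma 4.** *For every set $T$ of size $m\ge1$, we have $\mathbb P\{S=T\}\le e^m\,m!\,\mathrm{vol}(K_T)$.*

*Proof.* Condition on $\omega_T$. By Lemma 1(iii), all outcomes with $S=T$ share one certificate $z$, and they require $\omega_i>|z_i|$ for $i\notin T$. Their conditional probability is at most

$$
\prod_{i\notin T}(1-|z_i|)\le e^{m-\|z\|_1}.
$$

By Lemma 1(ii), $z\in\|z\|_1K$. So $\|z\|_1$ is at least the gauge $\|z_T\|_{K_T}$, and $z_T$ equals $\omega_T$ up to signs. Summing over the signs and integrating over $\omega_T$ gives

$$
\mathbb P\{S=T\}\le e^m\int_{\mathbb R^T}e^{-\|y\|_{K_T}}\,dy=e^m\,m!\,\mathrm{vol}(K_T).\qquad\square
$$

#### 7.3.2 From Volumes to a Shattered Set

**Lemma 5.** *Let $G\subset\mathbb R^m$ be compact, symmetric and convex, with $\mathrm{vol}(G)>(36c)^m$ for some $c>0$. Then for some nonempty $T$, the projection $G_T$ contains $[-h,h]^T$ with $h=cm/|T|$.*

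*Proof.* We first show that, for every index set $R$ and every $h>0$,

$$
\mathrm{vol}(G_R)\le\sum_{T\subseteq R:\ G_T\supseteq[-h,h]^T}(2h)^{|R|-|T|}\,\mathrm{vol}(G_T).\tag{10}
$$

For a compact convex set $E$, consider its erosion $E'=\{y:y\pm he_i\in E\}$. Erosion shortens each chord in direction $e_i$ by at most $2h$. Hence $\mathrm{vol}(E)$ is at most $\mathrm{vol}(E')$ plus $2h$ times the volume of the projection of $E$ along $e_i$.

Apply this to $G_R$, one coordinate after another. Let $T$ be the set of coordinates at which erosion was chosen. The resulting set $E^T$ satisfies $E^T+[-h,h]^T\subseteq G_T$. If $E^T$ is nonempty, then $G_T$ contains a translate of the cube, and hence, by symmetry and convexity, the cube itself. This proves (10).

Suppose now that the conclusion of the lemma fails. We show by induction on $k=|R|$ that $\mathrm{vol}(G_R)\le(36cm/k)^k$. Take $h=2cm/k$ in (10). Only sets of size $j<k/2$ can occur, so

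$$
\mathrm{vol}(G_R)\le\Big(\frac{cm}k\Big)^k\sum_{j<k/2}\binom kj4^{k-j}36^j\Big(\frac kj\Big)^j\le\Big(\frac{cm}k\Big)^k\,2^k\,12^k\Big(\frac32\Big)^k.
$$

Here we used $(k/j)^j\le e^{k/e}\le(3/2)^k$, with the value one for $j=0$. This completes the induction. The case $k=m$ contradicts the hypothesis. $\square$

The set given by Lemma 5 may be small, but then its cube is large. The next lemma trades large cubes for many coordinates.

**Lemma 6.** *Suppose $m!\sum_{|R|=m}\mathrm{vol}(K_R)>6^{-m}$. Then for every probability vector $p$ with positive entries, $K$ shatters a set of size at least $c_0m/8000$ at levels $(c_0p_i)$.*

*Proof.* Put $\nu=c_0m/160$ and $Q=\{q\ge p:\sum_iq_i\le2\}$. We need a shattered set of size at least $\nu/50$.

*Step 1: one block for each $q$.* For $q\in Q$ we have $m!\sum_{|R|=m}\prod_{i\in R}q_i\le2^m$. So some $R$ of size $m$ satisfies $\mathrm{vol}(K_R)>12^{-m}\prod_{i\in R}q_i$.

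Divide coordinate $i$ by $q_i$ and apply Lemma 5 with $c=c_0$. We obtain a nonempty set $T$ with $|T|\le m$, and vectors $z^\sigma\in K$ indexed by $\sigma\in\{\pm1\}^T$, such that

$$
|T|\,\sigma_iz_i^\sigma\ge160\,\nu q_i\qquad(i\in T).\tag{11}
$$

These levels are at least $c_0p_i$. If $|T|>\nu/16$ for some $q$, we are done.

Otherwise every $q$ has a *block*: a set $T$ with $1\le|T|\le\nu/16$, together with vectors in $K$ satisfying (11). In particular $\nu\ge16$.

*Step 2: a fixed point.* The *profile* of a block is $\mu=2^{-|T|}\sum_\sigma|z^\sigma|$. It satisfies $\|\mu\|_1\le1$. Map $q$ to $p$ plus the convex hull of the profiles of its blocks. This correspondence takes nonempty compact convex values in $Q$. Its graph is closed, because $K$ is compact and (11) is a closed condition.

By Kakutani's theorem, there are $q\in Q$ and finitely many blocks for $q$, with sets $T_j$, vectors $z^{j,\sigma}$ and profiles $\mu^j$, such that

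$$
q=p+\sum_j\pi_j\mu^j,\qquad\pi_j\ge0,\qquad\sum_j\pi_j=1.
$$

Repeating blocks if necessary, we may assume that $\nu\pi_j\le1$.

*Step 3: superposing blocks.* Select block $j$ with probability $\nu\pi_j/|T_j|$, independently for each $j$. Independently, draw a uniform $\sigma\in\{\pm1\}^n$; each block uses its own restriction of $\sigma$. Set

$$
Y=\sum_{j\text{ selected}}|T_j|,\qquad y=\sum_{j\text{ selected}}|T_j|\,z^{j,\sigma}\ \in\ YK.
$$

Then $\mathbb EY=\nu$ and $\mathrm{Var}\,Y\le\nu^2/16$.

For $i\in T_j$, define the interference of the pair $(j,i)$ as the sum of $|T_{j'}|\,|z_i^{j',\sigma}|$ over the selected blocks $j'\ne j$. It is independent of whether $j$ is selected. By the fixed point equation, its mean is at most $\nu q_i$.

Call a pair $(j,i)$ with $j$ selected *bad* if its interference exceeds $80\nu q_i$, and *good* otherwise. The expected number of bad pairs is at most $\nu/80$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,

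$$
\nu/2\le Y\le3\nu/2\qquad\text{and at most }\nu/20\text{ pairs are bad}.\tag{12}
$$

By (11), a coordinate lying in two selected blocks belongs only to bad pairs. On the event (12), there are therefore at least $0.9Y$ distinct coordinates in good pairs. At each of them, $\sigma_iy_i/Y\ge80\nu q_i/Y\ge p_i$.

*Step 4: extracting a shattered set.* Fix a selection for which (12) holds for at least half of the sign vectors. Let $U$ be the union of the selected sets and $k=|U|$. Then $0.45\nu\le k\le Y$, so $k\ge8$. Only the signs on $U$ matter.

At most $2^{0.47k}$ subsets of $U$ have size at least $0.9k$. One of them, say $U'$, is thus the set of good coordinates for at least $2^{0.53k-1}$ sign vectors on $U$. These have at least $2^{0.43k-1}\ge2^{0.3k}$ distinct restrictions to $U'$.

Since $\sum_{j\le k/20}\binom kj\le2^{0.29k}$, the Sauer–Shelah lemma gives a set $T\subseteq U'$ with $|T|>k/20\ge\nu/50$ on which these restrictions realize every sign pattern. The corresponding vectors $y/Y\in K$ shatter $T$ at levels $(p_i)$. $\square$

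#### 7.3.3 Constructing a Layer That Cannot Be Pruned

In the normalized coordinates, let $\beta\ge0$ be a supergradient of $\Phi$ at $\mathbf 1$. Put

$$
p_i=\frac12\Big(\frac{\beta_i}{\|\beta\|_1}+\frac1n\Big),
$$

or $p_i=1/n$ if $\beta=0$. Suppose that $K$ shatters a nonempty set $T$ at levels $(c_0p_i)$. We claim that $|T|\le2s_\Phi(\epsilon)$.

For $\delta\in B\cap\mathbb R^T$, choose the shattering vector $z$ that matches the signs of $\delta$. Then

$$
\sum_{i\in T}p_i|\delta_i|\le\frac{\langle z,\delta\rangle}{c_0}\le\frac1{c_0\Lambda}=\frac14.\tag{13}
$$

Define $v_i=1/(2|T|p_i)$ on $T$, and $v_i=0$ elsewhere. We have $\langle\beta,v\rangle\le2\|\beta\|_1\langle p,v\rangle=\langle\beta,\mathbf 1\rangle$. Hence $\Phi(v)\le\Phi(\mathbf 1)$, and $v$ belongs to the class.

Give this layer a bias so large that each pre-activation $(j,l)$ exceeds $\epsilon/\|e_je_l^\top\|$. By monotonicity of the norm, any weights $u$ whose ReLU outputs are within $\epsilon$ of those of $v$ have only positive outputs. Therefore $u-v\in B$.

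If $u$ is supported on $T$, each of its zeros in $T$ contributes $1/(2|T|)$ to the left side of (13), taken with $\delta=u-v$. So $u$ has at least $|T|/2$ nonzero entries, which proves the claim.

By Lemma 6 and the claim, every $m>16000\,s_\Phi(\epsilon)/c_0$ satisfies $m!\sum_{|R|=m}\mathrm{vol}(K_R)\le6^{-m}$. For these $m$, Lemma 4 gives

$$
\mathbb P\{|S|=m\}\le(e/6)^m\le2^{-m}.
$$

Summing over $m$ proves the theorem for any $\kappa\ge16000/c_0$. In particular, $\mathbb E|S|\lesssim1+s_\Phi(\epsilon)$. $\square$

### 7.4 Proof of Theorem 3

Run Algorithm 1 on $P+1$ samples, and let $S_\ell$ be the tight set of layer $\ell$. The costs $\omega$ of a layer are independent of its inputs. The preceding proofs therefore give $\sum_\ell\mathbb E|S_\ell|\lesssim k(P+1)$.

We first show that the solution of layer $\ell$ is determined by at most $|S_\ell|$ samples. Its feasible set is an intersection $C=\bigcap_pC_p$ of closed convex sets, one for each sample. Each of them contains $W_\ell$ in its interior. The normal cone of $C$ at $\hat u$ is thus the sum of the normal cones of the $C_p$ [22, Corollary 23.8.1]. So the certificate can be written as

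$$
z(\omega)=\sum_{p\in J_\ell}z^p,\qquad\langle z^p,u-\hat u\rangle\ge0\ \text{ for all }u\in C_p.
$$

Choose such a representation with $|J_\ell|$ minimal. The $z^p$ are then linearly independent, since a dependence would allow one term to be removed while keeping all coefficients nonnegative.

Suppose $|J_\ell|>|S_\ell|$. Then some nonzero linear combination $y$ of the $z^p$ vanishes on $S_\ell$. For small $t>0$, both vectors $z(\omega)\pm ty$ lie in the box, agree with $z(\omega)$ on $\mathrm{supp}\,\hat u$, and are nonnegative combinations of the $z^p$. Both are therefore certificates, and one of them is lexicographically larger than $z(\omega)$. This contradiction shows that $|J_\ell|\le|S_\ell|$.

Now let $p\notin\bigcup_\ell J_\ell$, and rerun the algorithm without sample $p$, using the same costs. We argue by induction on $\ell$ that the result is unchanged. If the earlier layers are unchanged, so are the remaining inputs of layer $\ell$. The same vector $z(\omega)$ then certifies that $\hat W_\ell$ is optimal, and by Lemma 1(i) it is almost surely the only minimizer.

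Consequently, the network pruned without sample $p$ satisfies the constraint of every layer at $x_p$. By exchangeability, a network pruned on $P$ samples violates some constraint at a fresh sample with probability at most

$$
\frac{\sum_\ell\mathbb E|S_\ell|}{P+1}\lesssim\frac{k(P+1)}{P+1}.
$$

When no constraint is violated, (3) and the Lipschitz property of the ReLU give

$$
\|\hat x^{(\ell)}-x^{(\ell)}\|_2\le\epsilon_\ell+\|W_\ell\|_{\mathrm{op}}\,\|\hat x^{(\ell-1)}-x^{(\ell-1)}\|_2.
$$

Iterating this inequality yields (6). $\square$

## References

[1] A. Aghasi, A. Abdi, J. Romberg. Fast convex pruning of deep neural networks. arXiv:1806.06457, 2018.

[2] A. Aghasi, A. Abdi, N. Nguyen, J. Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. *NeurIPS*, 2017.

[3] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

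[4] A. R. Barron, J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[5] C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. *ICLR*, 2019.

[6] G. Calafiore, M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.

[7] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[8] M. E. Dyer, A. M. Frieze, C. J. H. McDiarmid. On linear programs with random costs. *Math. Program.*, 1986.

[9] R. Eldan, M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 2018.

[10] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. *COLT*, 2015.

[11] S. Foucart, E. Tadmor, M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, 2020.

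[12] E. Frantar, D. Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. *ICML*, 2023.

[13] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] Y. Li. A new analysis of empirical interpolation methods and Chebyshev greedy algorithms. arXiv:2401.13985, 2024.

[15] Y. Li, J. W. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332, 2023.

[16] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[17] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

[18] N. Meinshausen, P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 2010.

[19] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

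[21] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[22] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[23] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.

[24] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[25] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

[26] H. Zou. The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 2006.
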